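\documentclass[a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ham}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Perfect Sum-Rank Covering Codes with Many Blocks or with Radius One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We determine the least cardinality of a code with a given sum-rank covering radius, up to a factor $1+o(1)$, in two regimes. All blocks have the same size and the codes need not be linear. First, for every fixed radius, the sphere covering bound is asymptotically attained as the number of blocks tends to infinity. The convergence is uniform in the field size and in the block size. Second, for radius one and a fixed field, we characterize the sequences of growing spaces of diameter at least two along which the bound is asymptotically attained: they are exactly those whose diameter tends to infinity. Thus two large matrix blocks suffice, whereas two coordinates over a large alphabet lose a factor of two in the Hamming metric. We do not settle the case of a bounded number of large blocks and radius at least two.
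\end{abstract}

\section{Introduction}
A word in the sum-rank metric is a tuple of $\ell$ matrices of size $m\times\eta$ over $\Fq$, and its weight is the sum of their ranks. A single block gives the rank metric, and $\eta=1$ gives the Hamming metric over an alphabet of size $q^m$. The metric arose in space-time and network coding and is also used in distributed storage, see the survey \cite{survey}.

Ott, Liu and Wachter-Zeh \cite{OLW} asked for the least cardinality $\K$ of a code with sum-rank covering radius $\rho$. Building on the rank-metric results of Gadouleau and Yan \cite{GY}, they gave the sphere covering bound and several upper bounds, and they left the gap between these for future work. For $\rho<\ell$ their upper bounds reduce to $q^{m(\ell\eta-\rho)}$. Later papers treat intersections of balls \cite{OLW2}, constructions from Hamming-metric codes \cite{Chen,CLiu} and linear codes via saturating systems \cite{BBB}. Perfect codes, which meet the sphere covering bound exactly, exist for special parameters \cite{MP} and are ruled out for many others \cite{DRZ}.

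More is known in the Hamming metric over a \emph{fixed} alphabet. For radius one and prime power alphabets, the sphere covering bound is asymptotically tight by Kabatiansky and Panchenko \cite{KP}. For larger fixed radius, tightness for binary codes was conjectured in \cite{CHLL}, and Krivelevich, Sudakov and Vu \cite{KSV} came within a factor $O(\rho\log\rho)$. The conjecture has recently been proved, see M.~Liu \cite{Liu} and the independent works \cite{Nilsson,Hex} reported there. We know these two works only through \cite{Liu}. According to its title, \cite{Hex} treats every prime power alphabet. In the other direction, Rodemich \cite{Rodemich} showed that the bound is not tight for a fixed length and a large alphabet.

This paper closes the gap left in \cite{OLW} in two regimes. Let $D=(q^m-1)(q^\eta-1)/(q-1)$.
\begin{itemize}
\item For fixed $\rho$ and $\ell\to\infty$ we prove
\[
\K=(1+o(1))\,\frac{\rho!\,q^{m\eta\ell}}{(\ell D)^\rho},
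\]
which is the sphere covering bound (Theorem~\ref{thm:many}). The error term does not depend on $q$, $m$ or $\eta$, so these may grow with $\ell$ at any rate.
\item For $\rho=1$, fixed $q$ and growing spaces with $\ell\min\{m,\eta\}\ge2$, the sphere covering bound is asymptotically tight if and only if $\ell\min\{m,\eta\}\to\infty$ (Theorem~\ref{thm:one}).
\end{itemize}
To our knowledge neither statement was known.

The first proof uses two ideas from \cite{Liu}, where the construction is related to \cite{Nilsson,Hex}. One is to index the lines of a finite plane by a short list of candidate errors. The other is to transfer the result to all lengths by colourings. We need two further ingredients: a version of the construction for large alphabets, in which the error values matter, and colourings whose quality is independent of the block. For the second result there are too few blocks for this reduction. There we find the lists inside the matrices and finish with a hypergraph covering theorem.

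Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:col} relates the sum-rank metric to the Hamming metric through colourings. Section~\ref{sec:bounds} contains a lower bound and the two main results. Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}
Let $q$ be a prime power and $m,\eta,\ell$ positive integers. Put $n=\ell\eta$ and $\mu=\min\{m,\eta\}$.

\subsection{Sum-Rank Metric}
\begin{definition}
The \emph{sum-rank weight} of $x=(x_1,\dots,x_\ell)\in(\Fq^{m\times\eta})^\ell$ is $\sum_i\operatorname{rk}x_i$. The distance of two words is the weight of their difference. We write $V_\rho$ for the number of words of weight at most $\rho$.
\end{definition}
The space has $q^{mn}$ words and diameter $\ell\mu$. Transposing all blocks is an isometry, so we may assume $\eta\le m$ when convenient. The number of matrices of rank one is $D$, and
\begin{equation}\label{eq:D}
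D+1\le \frac{q^{m+\eta}}{q-1}\le 2q^{m+\eta-1}.
\end{equation}
A word of weight $j$ is a sum of $j$ distinct words of weight one. Hence $\binom{\ell}{\rho}D^\rho\le V_\rho\le\sum_{j\le\rho}\binom{\ell D}{j}$. For fixed $\rho$ this gives, uniformly in $q,m,\eta$,
\begin{equation}\label{eq:vol}
V_\rho=\bigl(1+O_\rho(1/\ell)\bigr)\frac{(\ell D)^\rho}{\rho!}.
\end{equation}

Let $\Gamma$ be the graph on $\Fq^{m\times\eta}$ in which two matrices are adjacent if their difference has rank one. For a graph $G$, let $G^t$ be its $t$-th Cartesian power. The sum-rank distance is the graph distance in $\Gamma^\ell$. We write $\Ham(L,Q)$ for the Hamming space of length $L$ over $Q$ symbols, which is the $L$-th power of a complete graph.

\subsection{Covering Property}
\begin{definition}
A code, that is, a set of words, has \emph{covering radius at most $\rho$} if every word is within distance $\rho$ of a codeword. The least cardinality of such a code is $\K=\K(q,m,\eta,\ell,\rho)$. The \emph{covering density} is
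\[
\vartheta(q,m,\eta,\ell,\rho)=\K\,V_\rho/q^{mn}.
\]
\end{definition}
The sphere covering bound says $\vartheta\ge1$. The \emph{measure} of a subset of a finite set is the fraction of the elements that it contains. The following crude covering, a variant of the zero-padding idea of \cite{GY}, will serve to cover small leftover sets.

\begin{lemma}\label{lem:crude}
The space $\Fq^{m\times\eta}$ has a code of covering radius at most one and measure $2q^{1-m-\eta}\le4/D$.
\end{lemma}
\begin{proof}
Take all matrices whose first row and first column vanish outside the corner entry, and whose corner entry is $0$ or $1$. Given $x$, choose $a\in\{0,1\}$ different from the corner entry of $x$, and subtract $a$ from that entry. The resulting first row and column have a nonzero corner, so they extend to a matrix $e$ of rank one. Then $x-e$ is a codeword. The inequality follows from \eqref{eq:D}.
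\end{proof}

We use the prime number theorem in the following form: for $\delta>0$ and all large $x$, the interval $[(1-\delta)x,x]$ contains a prime. We also use Pippenger's version of a theorem of Frankl and R\"odl.

\begin{theorem}[\!\!{\cite{PS}, \cite[Sec.~4.7]{AS}}]\label{thm:pip}
For every integer $T\ge2$ and $\gamma>0$ there is $\beta>0$ with the following property. Suppose that, for some $\Delta>0$, all degrees of a $T$-uniform hypergraph on $v$ vertices lie in $[(1-\beta)\Delta,(1+\beta)\Delta]$ and any two vertices lie in at most $\beta\Delta$ common edges. Then all vertices can be covered by at most $(1+\gamma)v/T$ edges.
\end{theorem}

\section{From the Sum-Rank to the Hamming Metric}\label{sec:col}
We show that a group of many blocks behaves like one coordinate over an alphabet of almost the largest possible size. For binary coordinates, the role of this section is played in \cite{Liu} by a colouring theorem of \"Osterg{\aa}rd.

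\begin{definition}
Let $G$ be a finite graph.
\begin{enumerate}
\item An \emph{$(\alpha,\eps)$-cover of radius $\rho$} is a random set $C$ of vertices of expected measure at most $\alpha$, such that the vertices at distance more than $\rho$ from $C$ have expected measure at most $\eps$.
\item For $Q\ge2$, a \emph{$(Q,\delta)$-colouring} is a map $\varphi$ from the vertices to a set of $Q$ colours with the following property. If a vertex $x$ and a colour are chosen uniformly and independently, then with probability at least $1-\delta$ the colour occurs within distance one of $x$.
\end{enumerate}
\end{definition}

A $(Q,\delta)$-colouring yields a $(Q',\delta)$-colouring for $2\le Q'\le Q$: keep the $Q'$ colours that are missed least often and recolour the other vertices arbitrarily. Covers and colourings of $G^t$ extend to $G^{t'}$ for $t'\ge t$, with the same parameters, by ignoring the new coordinates. We use both facts without comment.

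\begin{lemma}\label{lem:subst}
Suppose that $G$ has a $(Q,\delta)$-colouring.
\begin{enumerate}
\item[(a)] If $\Ham(L,Q)$ has an $(\alpha,\eps)$-cover of radius $\rho$, then $G^L$ has an $(\alpha,\eps+2\rho\delta)$-cover of radius $\rho$.
\item[(b)] If $\Ham(L,Q)$ has a $(Q',\delta')$-colouring, then $G^L$ has a $(Q',\delta'+2\delta)$-colouring.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ be the colouring of $G$. Choose independent uniform permutations $\pi_1,\dots,\pi_L$ of the colours and put $\Phi(x)=(\pi_i\varphi(x_i))_i$. For each $x$, the word $\Phi(x)$ is uniform in $\Ham(L,Q)$. So for any fixed code $C$, the expected measure of $\Phi^{-1}(C)$ is the measure of $C$.

Let $y$ be a word within distance $\rho$ of some $c\in C$. Choose $x$ uniformly and condition on $\Phi(x)=y$. Then $x$ is still uniform. If $c_i\ne y_i$, the colour $\pi_i^{-1}(c_i)$ is uniform among the colours other than $\varphi(x_i)$. It is therefore missing near $x_i$ with probability at most $\delta Q/(Q-1)\le2\delta$. If none of these at most $\rho$ colours is missing, then $x$ is within distance $\rho$ of $\Phi^{-1}(c)$. This proves (a).

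For (b), apply the same argument with $\rho=1$ to each colour class of $\Ham(L,Q)$. Average over the classes and fix permutations that do at least as well as the average.
\end{proof}

\begin{lemma}\label{lem:seed}
For all $\delta>0$ and $Q_0\ge2$ there is $t_1$ with the following property. For all $q,m,\eta$ there are $t\le t_1$ and $Q\ge\max\{Q_0,(1-\delta)tD\}$ such that $\Gamma^t$ has a $(Q,\delta)$-colouring.
\end{lemma}
\begin{proof}
If $q\ge\max\{Q_0,1/\delta\}$, take $t=1$ and colour a matrix by its first row and column. Then $Q=q^{m+\eta-1}\ge(1-1/q)D$ by \eqref{eq:D}. Every change of colour that changes the corner entry is realized by a matrix of rank one, so this case is done.

Now let $q$ be smaller, and assume $\eta\le m$. Fix $e\ge1$ with $2^{1-e}\le\delta$ and put
\[
(m_0,\eta_0)=\begin{cases}
(e,e)&\text{if }\eta\ge2e,\\
(e,\eta)&\text{if }\eta<2e\text{ and }m\ge3e,\\
(m,\eta)&\text{otherwise.}
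\end{cases}
\]
Then $m'=m-m_0$ is zero or at least $\eta_0$, and $\eta'=\eta-\eta_0$ is zero or at least $m_0$. Let $h$ be the least positive multiple of $m_0\eta_0$ with $q^h\ge\max\{Q_0,2/\delta\}$. The numbers $q,m_0,\eta_0,h$ are bounded in terms of $\delta$ and $Q_0$.

Identify $\Fq^m$ with $\F_{q^{m_0}}\times\F_{q^{m'}}$ and $\Fq^\eta$ with $\F_{q^{\eta_0}}\times\F_{q^{\eta'}}$. Choose $\Fq$-linear injections $\iota:\F_{q^{\eta_0}}\to\F_{q^{m'}}$ and $\iota':\F_{q^{m_0}}\to\F_{q^{\eta'}}$. If $m'$ or $\eta'$ is zero, the corresponding factor and map are omitted throughout. Consider the pairs
\[
(uw,\,uw^q),\qquad u\in\F_{q^{m_0}}^*,\ w\in\F_{q^{\eta_0}}^*,
\]
which are modelled on the syndromes of a Gabidulin code. They form a subgroup of $(\F_{q^h}^*)^2$. The kernel of $(u,w)\mapsto(uw,uw^q)$ is $\{(c^{-1},c):c\in\Fq^*\}$, so this subgroup has order $D_0=(q^{m_0}-1)(q^{\eta_0}-1)/(q-1)$. Let $(a_i,b_i)$, $1\le i\le t$, represent its cosets. Then $t=(q^h-1)^2/D_0$ is bounded.

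Let $f_i$ be the $\Fq$-linear map on $\Fq^{m\times\eta}$ that sends the outer product of $(u,u')$ and $(w,w')$ to
\[
\bigl(a_iuw,\ b_iuw^q,\ u'\iota(w),\ \iota'(u)w'\bigr).
\]
It exists because this expression is bilinear over $\Fq$. Colour $(x_1,\dots,x_t)$ by $\sum_if_i(x_i)$, using $Q=q^{2h+m'+\eta'}$ colours. A change of colour whose first two components are nonzero is realized by a word of weight one: choose $i,u,w$ from these components, and then solve for $u'$ and $w'$. So the probability of a miss is at most $2q^{-h}\le\delta$. Finally,
\[
Q\ge tD_0q^{m'+\eta'}\ge(1-2^{-e})^2\,tD\ge(1-\delta)tD.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:colour}
For every $\delta>0$ there is $t_0$ such that, for all $t\ge t_0$, all $q,m,\eta$ and every integer $Q$ with $2\le Q\le(1-\delta)tD$, the graph $\Gamma^t$ has a $(Q,\delta)$-colouring.
\end{theorem}
\begin{proof}
We use two colourings of Hamming spaces.
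\begin{enumerate}
\item[(i)] Let $P$ be prime and $s_j=(P^j-1)/(P-1)$. The syndromes of the Hamming code give a $(P^j,0)$-colouring of $\Ham(s_j,P)$.
\item[(ii)] If a prime $p$ divides $Q$, then $\Ham(p,Q)$ has a $(pQ,1/p)$-colouring. Index the coordinates by $i\in\Z_p$, write the symbols as $(a_i,b_i)\in\Z_p\times\Z_{Q/p}$, and use the colour $(\sum a_i,\sum ia_i,\sum b_i)$. Every change of colour with nonzero first component is realized in one coordinate.
\end{enumerate}

Let $\delta<1/2$. Choose an integer $B\ge2/\delta$ such that $[(1-\delta)x,x]$ contains a prime for all $x\ge B$. Choose $Q_0\ge B$ such that $B\sqrt{P+1}\le\delta P$ for all $P\ge Q_0/2$. Lemma~\ref{lem:seed} gives a $(Q_1,\delta)$-colouring of some $\Gamma^{t'}$ with $t'\le t_1$ and $Q_1\ge\max\{Q_0,(1-\delta)t'D\}$.

Let $t\ge B^2t_1$ and $s=\lfloor t/t'\rfloor$. Then $s\ge B^2$ and $st'\ge(1-\delta)t$. Choose a prime $P\in[(1-\delta)Q_1,Q_1]$, and let $j\ge1$ be maximal with $B^2s_j\le s$. Since $s_{j+1}\le(P+1)s_j$, the number $x=\sqrt{s/s_j}$ satisfies
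\[
B\le x\le B\sqrt{P+1}\le\delta P.
\]
Choose a prime $p\in[(1-\delta)x,x]$ and a multiple $Q_2$ of $p$ in $[(1-\delta)P^j,P^j]$. Note that $1/p\le\delta$ and $1/P\le\delta$.

By (i) and Lemma~\ref{lem:subst}(b), $\Gamma^{t's_j}$ has a $(Q_2,2\delta)$-colouring. Two applications of (ii) and Lemma~\ref{lem:subst}(b) give a $(p^2Q_2,11\delta)$-colouring of $\Gamma^{t's_jp^2}$. Here $t's_jp^2\le t$, and
\[
p^2Q_2\ge(1-\delta)^3s(P-1)\ge(1-\delta)^5sQ_1\ge(1-\delta)^7tD.
\]
Replacing $\delta$ by $\delta/11$ completes the proof.
\end{proof}

\section{Bounds for the Sphere Covering Problem}\label{sec:bounds}
\subsection{A Lower Bound}
We first show that a large block size alone does not make the sphere covering bound tight. For $\eta=1$ and $\rho=1$, a sharper bound is due to Rodemich \cite{Rodemich}.

\begin{theorem}\label{thm:lower}
Let $\eta\le m$ and $0<\rho<n$. Let $N$ be the number of tuples $W=(W_1,\dots,W_\ell)$ of subspaces of $\Fq^\eta$ with $\sum_i\dim W_i=\rho$. Then
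\[
\vartheta(q,m,\eta,\ell,\rho)\ge\Bigl(1+\frac1{3N}\Bigr)\bigl(1-q^{\eta-m}\bigr)^\rho.
\]
\end{theorem}
\begin{proof}
Note that $N\ge2$. Let $S_W$ be the space of words whose $i$-th block has all its rows in $W_i$. It has $q^{m\rho}$ elements, and the ball of radius $\rho$ around zero is the union of the $S_W$. At least $(q^m-q^\eta)^\rho$ words have row spaces exactly $W$, so $V_\rho\ge N(q^m-q^\eta)^\rho$.

Let $C$ have covering radius at most $\rho$, and put $\kappa=|C|q^{m\rho-mn}$. It suffices to show $N\kappa\ge1+1/(3N)$, and we may assume $\kappa\le1$. Each set $C+S_W$ has measure at most $\kappa$, and these sets cover the space. In particular $\kappa\ge1/N$.

Take two tuples $W,W'$, a coset $X$ of $S_W+S_{W'}$ and a uniform $x\in X$. The events $x\in C+S_W$ and $x\in C+S_{W'}$ are independent, because $x$ modulo $S_W$ and $x$ modulo $S_{W'}$ are independent. Each has probability at most $\kappa_X=|C\cap X|q^{m\rho}/|X|$. So their union has probability at most $1-(1-\min\{1,\kappa_X\})^2$. This is a concave function of $\kappa_X$, and the mean of $\kappa_X$ over all cosets is $\kappa$. Hence $(C+S_W)\cup(C+S_{W'})$ has measure at most $2\kappa-\kappa^2$. Grouping the tuples in pairs gives
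\[
1\le N\kappa-\lfloor N/2\rfloor\kappa^2\le N\kappa-\frac1{3N}.\qedhere
\]
\end{proof}

\subsection{Upper Bounds for Many Blocks}
The next lemma follows the plan of \cite[Sec.~4]{Liu}, which treats two symbols. With more symbols, errors in the same coordinates have different labels according to their values, and the maps used there do not see these values. We therefore use a code that is linear over $\F_2$ only, and we let the maps $\Phi_i$ below depend on the error value.

\begin{lemma}\label{lem:base}
For all $\rho\ge1$ and $\eps>0$ there are $A\ge2$ and $L\ge\rho$ such that $\Ham(L,A)$ has a $\bigl((1+\eps)\rho!/(LA)^\rho,\eps\bigr)$-cover of radius $\rho$.
\end{lemma}
\begin{proof}
Let $\gamma>0$ be small. Take the alphabet $\Lambda=\F_2^k$, of size $A=2^k$, and a field $\F$ of order $s$, a power of two. Both $k$ and $s$ are large in terms of $\rho$ and $\gamma$.

\emph{Labels.} Call $\lambda\in\Lambda^M$ a \emph{type} if it has exactly $\rho$ nonzero entries. There are $N=\binom M\rho(A-1)^\rho$ types. Let $Y$ be a large $\F_2$-space, and let $M$ be minimal with $N\ge(1+\gamma)s|Y|$. As $|Y|\to\infty$ we have $M\to\infty$, so we may assume that $\nu=N/|Y|\le(1+2\gamma)s$.

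Choose a uniform $\F_2$-linear map $h:\Lambda^M\to Y$, and call $h(\lambda)$ the \emph{label} of $\lambda$. Distinct types are linearly independent over $\F_2$, so their labels are pairwise independent and uniform. Fix $y\in Y$. By Chebyshev's inequality, fewer than $s$ types have label $y$ with probability at most $(1+2\gamma)/(\gamma^2s)$. Two distinct types with label $y$ have intersecting supports with probability at most $\nu^2\rho^2/M$. Both bounds are at most $\gamma/2$ if first $s$ and then $|Y|$ is large.

We can therefore fix $h$ and a set $Y'\subseteq Y$ of measure at least $1-\gamma$ such that each $y\in Y'$ is the label of $s$ types with pairwise disjoint supports. Denote them by $\lambda^{y,\theta}$, $\theta\in\F$, and call them \emph{listed}.

\emph{Selecting a type.} Let $\mathcal U$ be the $\F$-space of arrays $u=(u_{y,r})$ with $y\in Y'$, $1\le r\le k$ and $u_{y,r}\in\F^2$. Put $d=\dim\mathcal U=2k|Y'|$. For $1\le i\le M$ we define a map $\Phi_i:\Lambda\times\mathcal U\to(\F^2)^{Y'}$ one component at a time.

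Fix $y\in Y'$. There is at most one $\theta$ with $\lambda^{y,\theta}_i\ne0$. If there is one, choose $\F_2$-linear coordinates $\xi_1,\dots,\xi_k$ on $\Lambda$ in which $\lambda_i^{y,\theta}=(1,0,\dots,0)$, and let $\pi$ be a linear projection of $\F^2$ onto the line $\F(1,\theta)$. Otherwise take any coordinates and let $\pi$ be the identity. For $a\in\Lambda$ put
\[
\Phi_i(a,u)_y=\xi_1(a)\,\pi(u_{y,1})+\sum_{r=2}^k\xi_r(a)\,u_{y,r}.
\]
This is additive in $a$ and $\F$-linear in $u$. For $a\ne0$, its image as a function of $u$ is $\F(1,\theta)$ if $a=\lambda_i^{y,\theta}$ for some $\theta$, and is $\F^2$ otherwise.

For a type $\lambda$, define $\Phi_\lambda:\mathcal U^\rho\to(\F^2)^{Y'}$ by
\[
\Phi_\lambda\bigl((u_i)_{i:\lambda_i\ne0}\bigr)=\sum_{i:\lambda_i\ne0}\Phi_i(\lambda_i,u_i).
\]
Different components use disjoint variables, so the image is the product of the images of the components. Two distinct lines span $\F^2$. Hence component $y$ fails to be onto only if, for a single $\theta$, all $\rho$ nonzero entries of $\lambda$ agree with those of $\lambda^{y,\theta}$. This means $\lambda=\lambda^{y,\theta}$. A type has only one label, so for $\lambda=\lambda^{y,\theta}$ we get
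\[
\operatorname{im}\Phi_\lambda=\{z:z_y\in\F(1,\theta)\},
\]
and $\ker\Phi_\lambda$ has dimension $\kappa=\rho d-2|Y'|+1$.

\emph{Selecting the positions.} Choose independent uniform $\F$-linear maps $\Psi_i:\Lambda\otimes_{\F_2}\mathcal U\to\F^\kappa$. For a listed type $\lambda$, the map
\[
\Psi_\lambda\bigl((u_i)_{i:\lambda_i\ne0}\bigr)=\sum_{i:\lambda_i\ne0}\Psi_i(\lambda_i\otimes u_i)
\]
is a uniform linear map on $\mathcal U^\rho$. It is bijective on $\ker\Phi_\lambda$ with probability at least $1-1/(s-1)$. Fix the $\Psi_i$ so that at least this fraction of the listed types have this property, and call those types \emph{good}.

\emph{The code.} The coordinates are the pairs $(i,u)$ with $1\le i\le M$ and $u\in\mathcal U$, so $L=Ms^d$. Let $h_i$ be the restriction of $h$ to the $i$-th copy of $\Lambda$. The syndrome of a word $(x_{i,u})$ is
\[
\sum_{i,u}\bigl(h_i(x_{i,u}),\ \Phi_i(x_{i,u},u),\ \Psi_i(x_{i,u}\otimes u)\bigr).
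\]
This is an additive map into the group $\mathcal S=Y\times(\F^2)^{Y'}\times\F^\kappa$, of order $|Y|s^{\rho d+1}$.

Let $(y,z,c)\in\mathcal S$ with $y\in Y'$ and $z_y\in\F^*(1,\theta)$, and suppose that $\lambda=\lambda^{y,\theta}$ is good. Then there is a tuple $(u_i)$ that $\Phi_\lambda$ maps to $z$ and $\Psi_\lambda$ maps to $c$. The word with the $\rho$ nonzero symbols $\lambda_i$ in the coordinates $(i,u_i)$ has syndrome $(y,z,c)$. So the syndromes of words of weight $\rho$ have measure at least
\[
(1-\gamma)\Bigl(1-\frac1s\Bigr)\Bigl(1-\frac1{s-1}\Bigr)\ge1-2\gamma.
\]
The preimage of a uniformly random syndrome is therefore a $(1/|\mathcal S|,2\gamma)$-cover of radius $\rho$. Since $k$ and $M$ are large,
\[
\frac{(LA)^\rho}{\rho!}\le(1+\gamma)Ns^{\rho d}\le(1+\gamma)(1+2\gamma)|\mathcal S|.
\]
For small $\gamma$ this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:almost}
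For all $\rho\ge1$ and $\eps>0$ there is $\ell_1$ such that, for all $\ell\ge\ell_1$ and all $q,m,\eta$, the graph $\Gamma^\ell$ has a $\bigl((1+\eps)\rho!/(\ell D)^\rho,\eps\bigr)$-cover of radius $\rho$.
\end{lemma}
\begin{proof}
Let $\delta>0$ be small, and take $A$, $L$ and a cover $C$ from Lemma~\ref{lem:base} with $\delta$ in place of $\eps$. Put $t=\lfloor\ell/L\rfloor$. Since $D\ge1$, for all large $\ell$, independently of $q,m,\eta$, there is a prime $P>L$ with
\[
(1-2\delta)tD\le AP\le(1-\delta)tD.
\]
Write the words of $\Ham(L,AP)$ as pairs $(a,b)$ with $a\in\Lambda^L$ and $b\in\Z_P^L$. As in \cite[Sec.~3]{Liu}, take those with $a\in C$ and $\sum_{i=1}^Li^jb_i=0$ for $0\le j<\rho$. By Vandermonde's determinant, any $b$ can be made to satisfy these equations by changing it on any prescribed set of $\rho$ coordinates. Thus we obtain a $\bigl((1+\delta)\rho!/(LAP)^\rho,\delta\bigr)$-cover of radius $\rho$.

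For large $\ell$, Theorem~\ref{thm:colour} gives an $(AP,\delta)$-colouring of $\Gamma^t$. By Lemma~\ref{lem:subst}(a), the graph $\Gamma^{tL}$, and hence $\Gamma^\ell$, has a $\bigl((1+\delta)\rho!/(LAP)^\rho,(2\rho+1)\delta\bigr)$-cover. Finally, $LAP\ge(1-3\delta)\ell D$ for large $\ell$. It remains to choose $\delta$ small enough.
\end{proof}

We can now prove the first main result. The leftover words are covered by the recursion of \cite{KSV}.

\begin{theorem}\label{thm:many}
For every $\rho\ge1$ and $\eps>0$ there is $\ell_0=\ell_0(\rho,\eps)$ such that
\[
1\le\vartheta(q,m,\eta,\ell,\rho)\le1+\eps
\]
for all $\ell\ge\ell_0$, all prime powers $q$ and all $m,\eta\ge1$. Equivalently, $\K=(1+o(1))\rho!\,q^{mn}/(\ell D)^\rho$ for fixed $\rho$ and $\ell\to\infty$, uniformly in $q,m,\eta$.
\end{theorem}
\begin{proof}
For $\ell\ge\rho$ let
\[
\Theta(\ell)=\sup_{q,m,\eta}\frac{\K(q,m,\eta,\ell,\rho)\,(\ell D)^\rho}{\rho!\,q^{mn}}.
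\]
Using Lemma~\ref{lem:crude} in $\rho$ of the blocks shows that $\Theta(\ell)\le(4\ell)^\rho$, so $\Theta(\ell)$ is finite. By \eqref{eq:vol}, it suffices to prove $\limsup_{\ell}\Theta(\ell)\le1$.

Fix $0<\gamma<1/2$ and put $\delta=\gamma(\gamma/2)^\rho$. For large $\ell$, let $\ell''=\lfloor\gamma\ell\rfloor$ and $\ell'=\ell-\ell''$. Let $C$ be the cover of $\Gamma^{\ell'}$ from Lemma~\ref{lem:almost} with parameter $\delta$, and let $U$ be the set of words at distance more than $\rho$ from $C$. Let $C''$ be a smallest code of covering radius at most $\rho$ in $\Gamma^{\ell''}$. Then
\[
(C\times\Gamma^{\ell''})\cup(U\times C'')
\]
has covering radius at most $\rho$ in $\Gamma^\ell$. Taking the expected cardinality gives, for all large $\ell$,
\begin{align*}
\Theta(\ell)&\le(1+\delta)(\ell/\ell')^\rho+\delta(\ell/\ell'')^\rho\,\Theta(\ell'')\\
&\le(1+\gamma)(1-\gamma)^{-\rho}+\gamma\,\Theta(\lfloor\gamma\ell\rfloor).
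\end{align*}
By induction $\Theta$ is bounded. The same inequality then gives $\limsup_\ell\Theta(\ell)\le(1+\gamma)(1-\gamma)^{-\rho-1}$. Now let $\gamma\to0$.
\end{proof}

For $\eta=1$, Theorem~\ref{thm:many} says that in the Hamming metric the convergence is uniform over all prime power alphabets. Theorem~\ref{thm:lower}, with $\eta=1$ and $m\to\infty$, shows that $\sup_{q,m,\eta}\vartheta>1$ for each fixed $\ell>\rho$. So a uniform statement does require $\ell\to\infty$.

\subsection{Upper Bounds for Few Large Blocks}
The space $\Ham(2,Q)$ needs $Q$ balls of radius one, so its covering density tends to $2$. We show that this loss disappears when the coordinates are replaced by large matrices. The lists of candidate errors come from the following lemma.

\begin{lemma}\label{lem:recip}
For fixed $q$ and $a$ and all large $b$, there is an $\Fq$-linear injection $\psi:\Fq^a\to\F_{q^b}$ with the following property. For any pairwise non-proportional nonzero vectors $u_1,\dots,u_r\in\Fq^a$, the elements $1/\psi(u_1),\dots,1/\psi(u_r)$ are linearly independent over $\Fq$.
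\end{lemma}
\begin{proof}
Reciprocals of pairwise non-proportional linear forms in $\Fq[X_1,\dots,X_a]$ have distinct poles, so they are linearly independent. There are finitely many nontrivial $\Fq$-linear combinations of such reciprocals. Multiply their numerators and all nonzero linear forms together. The product is a nonzero polynomial. Once $q^b$ exceeds its degree, it does not vanish at some point of $\F_{q^b}^a$. Let $\psi(u)$ be the value at this point of the linear form with coefficient vector $u$.
\end{proof}

\begin{lemma}\label{lem:few}
For fixed $q$ and $\ell$, we have $\vartheta(q,m,\eta,\ell,1)\to1$ as $\min\{m,\eta\}\to\infty$.
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$. Choose $a$ so large that $q^{-a}\le\gamma$ and that there is a prime $P$ with
\[
(1-\gamma)\,\ell\,\frac{q^a-1}{q-1}\le P<\ell\,\frac{q^a-1}{q-1}.
\]
Next choose $b$ and then $f$ such that $4\ell q^{a-b}\le\gamma$ and $4\ell q^{b-f}\le\gamma$, and such that Lemma~\ref{lem:recip} provides maps $\psi:\Fq^a\to\F_{q^b}$ and $\psi':\Fq^b\to\F_{q^f}$. We identify $\Fq^b$ with $\F_{q^b}$ and $\Fq^f$ with $\F_{q^f}$. Put $m'=m-a-f$, $\eta'=\eta-b$ and $d=\min\{m',\eta'\}$, so that $d\to\infty$.

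In each block, call the upper left $(a+f)\times b$ submatrix the \emph{core}. Call the lower left $m'\times b$ and the upper right $(a+f)\times\eta'$ submatrices the \emph{strips}. Let $Z$ be the space formed by the strips of all blocks.

\emph{Labels and lists.} Let $h$ be the linear map on cores given by
\[
h(uw^{\top})=\bigl(\psi(u_0)\,w,\ u_1\,\psi'(w)\bigr)\in\F_{q^b}\times\F_{q^f},
\]
where $u=(u_0,u_1)\in\Fq^a\times\F_{q^f}$ and $w\in\F_{q^b}$. It is onto. The \emph{label} of a word is the sum of $h$ over its $\ell$ cores. A label $y=(y_1,y_2)$ is \emph{good} if $y_1\ne0$ and $y_2\ne0$.

Fix a set $J$ of $P+1$ pairs $j=(i,u_0)$, where $i$ is a block and $u_0\in\Fq^a$ is nonzero, such that the vectors belonging to the same block are pairwise non-proportional. For a good label $y$ and $j=(i,u_0)\in J$ put
\[
w_{y,j}=\frac{y_1}{\psi(u_0)},\qquad u_{y,j}=\Bigl(u_0,\frac{y_2}{\psi'(w_{y,j})}\Bigr).
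\]
Then $h(u_{y,j}w_{y,j}^{\top})=y$. Let $j$ range over the elements of $J$ in one block. By Lemma~\ref{lem:recip} the vectors $w_{y,j}$ are linearly independent. By a second application, so are the vectors $u_{y,j}$.

Place in block $i$ the outer product of $(u_{y,j},u')$ and $(w_{y,j},w')$, for arbitrary $u'\in\Fq^{m'}$ and $w'\in\Fq^{\eta'}$. These words have weight one and label $y$. Their strips form the subspace
\[
S_{y,j}=\{(u'w_{y,j}^{\top},\ u_{y,j}w'^{\top})\text{ in block }i\}\subseteq Z
\]
of dimension $m'+\eta'$. Multiplying $y$ by an element of $\Fq^*$ does not change $S_{y,j}$. Let $Y$ be a set of representatives of the good labels modulo $\Fq^*$, so that $|Y|\ge2$. Put $\mathcal T=Y\times J$ and $T=|\mathcal T|$. An element $t\in\mathcal T$ is determined by its block and by the lines spanned by $u_t$ and $w_t$. It follows that
\begin{equation}\label{eq:codeg}
|S_t\cap S_{t'}|\le q^{m'+\eta'-d}\qquad(t\ne t').
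\end{equation}

For $(y,j)\in\mathcal T$ let $E_{y,j}=\sum_{j'\ne j}S_{y,j'}$. Say that $t$ \emph{moves} $(y,j)$ if $S_t\not\subseteq E_{y,j}$. This happens exactly when $w_t$ is outside the span of the $w_{y,j'}$, or $u_t$ is outside the span of the $u_{y,j'}$. Here $j'\ne j$ runs over the elements of $J$ in the block of $t$. In that case $S_t\cap E_{y,j}$ has codimension at least $d$ in $S_t$. For each $y\in Y$ we have:
\begin{enumerate}
\item[(A)] If $t=(y,j)$, then $t$ moves $(y,j)$ and no other element of $\{y\}\times J$.
\item[(B)] If $t\notin\{y\}\times J$, then $t$ moves at least two elements of $\{y\}\times J$.
\end{enumerate}
Property (A) follows from linear independence. For (B), consider the vectors $w_{y,j}$ and $u_{y,j}$ in the block of $t$. If $w_t$ or $u_t$ lies outside the corresponding span, then $t$ moves all $P+1$ elements. Otherwise expand $w_t$ and $u_t$ in these two independent families. Then $t$ moves $(y,j)$ whenever $j$ occurs in one of the two expansions. If only one $j$ occurred, then $w_t$ and $u_t$ would be proportional to $w_{y,j}$ and $u_{y,j}$, forcing $t=(y,j)$.

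\emph{Selecting a member of the list.} Let $s$ be a large integer, fixed below independently of $d$. For each $(y,j)\in\mathcal T$ choose independently a uniform linear map $g_{y,j}:Z\to\Fq^s$ that vanishes on $E_{y,j}$. Fix $t$ and a nontrivial linear combination of the coordinates of those $g_{y,j}$ for which $t$ moves $(y,j)$. This combination vanishes on $S_t$ with probability at most $q^{-d}$. For large $d$ we have $Tq^{sT-d}<1$, so we can fix the maps so that the following holds for every $t$. On each coset of $S_t$, the $g_{y,j}$ with $(y,j)$ moved by $t$ are independent and uniformly distributed, and the others are constant.

Let $\pi:\Fq^s\to\Z_P$ have fibres whose sizes differ by at most one. Let $v_j$, $j\in J$, span the $P+1$ lines through the origin of $\Z_P^2$. Define
\begin{align*}
\sigma_y(z)&=\textstyle\sum_{j\in J}\pi(g_{y,j}(z))\,v_j,\\
A_{y,j}&=\{z\in Z:\sigma_y(z)\in\Z_Pv_j\},\\
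F&=\{z\in Z:\sigma_y(z)=0\text{ for all }y\in Y\}.
\end{align*}
For each $y$, the sets $A_{y,j}$ cover $Z$. Each $A_t$ contains $F$, and by (A) it is a union of cosets of $S_t$.

In the next two formulas $o(1)$ refers to $s\to\infty$ and is uniform in $d$. By (B), $\sigma_y$ takes each value with probability $(1+o(1))P^{-2}$ on every coset of every $S_t$ with $t\notin\{y\}\times J$. Hence, for all $t$,
\begin{equation}\label{eq:At}
|A_t|=(1+o(1))\,|Z|/P.
\end{equation}
Now take a coset of $S_t$ inside $A_t$, where $t=(y,j)$. On it the $|Y|$ functions $\sigma_{y'}$ are independent. By (A), $\sigma_y$ vanishes with probability $(1+o(1))/P$. So the number of points of $F$ in the coset is
\begin{equation}\label{eq:deg}
(1+o(1))\,\Delta,\qquad\Delta=q^{m'+\eta'}P^{1-2|Y|}.
\end{equation}

\emph{Thinning.} Form a hypergraph whose vertices are the pairs $(t,X)$, where $X$ is a coset of $S_t$ in $A_t$. Each $z\in F$ gives the edge $\{(t,z+S_t):t\in\mathcal T\}$. These edges are distinct, since $S_{y,j}\cap S_{y,j'}=0$ for $j\ne j'$. The hypergraph is $T$-uniform, and $T$ depends on neither $s$ nor $d$. Its degrees are given by \eqref{eq:deg} and its codegrees are bounded by \eqref{eq:codeg}. If we take first $s$ and then $d$ large, Theorem~\ref{thm:pip} and \eqref{eq:At} give a set $F'\subseteq F$ with
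\[
F'+S_t=A_t\ \text{ for all }t,\qquad\frac{|F'|}{|Z|}\le\frac{(1+\gamma)^2}{Pq^{m'+\eta'}}.
\]

\emph{The code.} Let $C_0$ consist of all words with label zero and strips in $F'$. Consider a word with good label $y$ and strips $z$. For some $j$ we have $z\in F'+S_{y,j}$. Subtracting a suitable word of weight one with label $y$ therefore gives an element of $C_0$. By \eqref{eq:D} we have $V_1\le\ell q^{m+\eta}/(q-1)$, so
\[
\frac{|C_0|V_1}{q^{mn}}\le\frac{(1+\gamma)^2\,V_1}{Pq^{m+\eta-a}}\le\frac{(1+\gamma)^2}{(1-\gamma)^2}.
\]

It remains to cover the words whose label is not good. The component $y_1$ depends only on the first $a$ rows of the blocks. Let $C_1$ consist of the words with $y_1=0$ in which the last $m-a$ rows of the first block lie in the code of Lemma~\ref{lem:crude}. Then $C_1$ covers all words with $y_1=0$, and
\[
\frac{|C_1|V_1}{q^{mn}}=q^{-b}\cdot2q^{1+a-m-\eta}\,V_1\le4\ell q^{a-b}\le\gamma.
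\]
Similarly, $y_2$ depends only on the first $b$ columns. Using the last $\eta-b$ columns of the first block, we cover all words with $y_2=0$ by a code $C_2$ with $|C_2|V_1/q^{mn}\le4\ell q^{b-f}\le\gamma$.

The union $C_0\cup C_1\cup C_2$ has covering radius at most one. Hence $\limsup\vartheta\le(1+\gamma)^2(1-\gamma)^{-2}+2\gamma$, and $\gamma$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:one}
Fix $q$, and consider a sequence of parameters $(m,\eta,\ell)$ with $m\eta\ell\to\infty$ and $\ell\mu\ge2$. Then
\[
\vartheta(q,m,\eta,\ell,1)\to1\quad\Longleftrightarrow\quad\ell\mu\to\infty.
\]
\end{theorem}
\begin{proof}
Suppose $\ell\mu\to\infty$ and let $\eps>0$. The terms with $\ell\ge\ell_0(1,\eps)$ satisfy $\vartheta\le1+\eps$ by Theorem~\ref{thm:many}. Among the other terms $\ell$ takes finitely many values and $\mu\to\infty$, so Lemma~\ref{lem:few} applies.

If $\ell\mu\not\to\infty$, transpose where necessary so that $\eta\le m$. Then there is a subsequence on which $\ell$ and $\eta$ are constant and $m\to\infty$. On it, Theorem~\ref{thm:lower} gives $\liminf\vartheta\ge1+1/(3N)$ with $N$ constant.
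\end{proof}

\section{Conclusions and Future Work}\label{sec:con}
For a fixed radius and many blocks, the minimum cardinality asked for in \cite{OLW} is asymptotically equal to the sphere covering bound, whatever the field and the block size. In this regime the upper bound $q^{m(n-\rho)}$ of \cite{OLW} exceeds the true value by the unbounded factor $(1+o(1))(\ell D/q^m)^\rho/\rho!$. For radius one over a fixed field, the diameter alone decides whether the sphere covering bound is asymptotically tight.

For fixed $q$ and fixed $\rho\ge2$, Theorem~\ref{thm:lower} shows that $\ell\mu\to\infty$ remains necessary for growing spaces with $\ell\mu>\rho$. We have proved sufficiency only when $\ell\to\infty$. The proof of Lemma~\ref{lem:few} uses that rank-one matrices with the same row and column spaces have proportional labels, and this fails in higher rank. Our arguments also give no useful rate of convergence, and they do not address codes that are linear over $\F_{q^m}$.

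\end{document}
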